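# A Short Proof of Consistency for the $L_0$-Fused Group Lasso in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_0$-fused group lasso ($L_0$-FGL) of Kaufmann and Kateri selects factors and merges their levels by adding a discontinuous penalty to the logistic group lasso. Their main result is the existence of an estimator with error $O_p(\sqrt{p/n})$, both for a fixed number $p$ of parameters and for $p^4/n\to0$. We derive the two cases together from one deterministic inequality and two variance bounds. The argument needs no third-order remainder, no limit theorem and no case analysis of the discontinuities. It applies to every global minimizer and requires only $p^2/n\to0$. As in the original proof, the Fisher information must be nondegenerate uniformly in $n$, and an example shows that this cannot be omitted. Asymptotic normality follows from the same inequality.

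**Key words:** group lasso, $L_0$ penalty, levels fusion, $\sqrt n$ consistency, diverging dimension, self-concordance

## 1. Introduction

A regression model with categorical covariates can be reduced by removing a factor or by merging some of its levels. The group lasso does the former (Yuan and Lin, 2006; Meier et al., 2008). The latter is achieved by penalizing differences of coefficients, with an $L_1$ penalty (Bondell and Reich, 2009; Gertheiss and Tutz, 2010) or an $L_0$ penalty (Oelker et al., 2015). For least squares, global minimizers under a related exact fusion penalty are studied by Behdin et al. (2026).

Kaufmann and Kateri (2022), cited below as KK, combine the group lasso and $L_0$ fusion in logistic regression. Their central result is estimation consistency, stated as Theorem 3.3 for fixed dimension and Theorem 3.4 for diverging dimension. Later accounts are Kaufmann and Kateri (2024) and Kaufmann (2025). Our numbering and comparisons refer to the 2022 text, the only one we have examined in full.

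The two proofs in KK follow Fan and Li (2001) and Fan and Peng (2004). They expand the log likelihood to third order on a small sphere and estimate each term. A separate geometric lemma then places a local minimizer of the discontinuous objective inside the sphere. For convex objectives there are shorter routes, through the argmin lemmas of Hjort and Pollard (1993) or the Newton decrement bound of Bach (2010, Proposition 2). The $L_0$-FGL objective, however, is not convex.

We bound the objective from below on the whole parameter space. After division by the distance from a reference point, the bound increases with that distance, so it needs to be checked at only one radius. The fusion penalty is nonnegative and therefore enters only through its value at the reference point.

The analytic ingredients are known, and all are proved below. Global Taylor bounds for the logistic loss, and comparison with a one-step Newton iterate, are due to Bach (2010). The particular bound (A.2) is Lemma 8 of Abeille et al. (2021). The second moment bound for the Hessian is the one used by Fan and Peng (2004). Finer results for the unpenalized estimator are given by Ostrovskii and Bach (2021) and Chardon et al. (2024). Our contribution is the reduction of the $L_0$-FGL theory to these elementary facts.

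Section 2 fixes the notation, Section 3 states the results and Section 4 concludes. Proofs are collected in Appendix A. The entire proof of the main theorem is Section A.3.

## 2. The $L_0$-fused group lasso in the logistic model

There are $J\ge1$ factors. Factor $j$ has levels $0,\dots,p_j$, where $p_j\ge1$ and $0$ is the reference level. Put $p=\sum_jp_j$ and write $\beta=(\beta_0,\beta_1,\dots,\beta_J)\in\mathbb R^{p+1}$, with intercept $\beta_0$, blocks $\beta_j\in\mathbb R^{p_j}$ and the convention $\beta_{j,0}=0$. The dimensions and the true parameter $\beta^*$ may depend on $n$.

Observation $i$ consists of a response $y_i\in\{0,1\}$ and a vector $x_i\in\{0,1\}^{p+1}$ holding a leading one and the dummy variables. In the Euclidean norm,
$$\|x_i\|\le R:=\sqrt{p+1}.$$
With $\varphi(t)=\log(1+e^t)$, the negative log likelihood and its Hessian are
$$\ell(\beta)=\sum_{i=1}^n\{\varphi(x_i^T\beta)-y_ix_i^T\beta\},\qquad H(\beta)=\sum_{i=1}^n\varphi''(x_i^T\beta)\,x_ix_i^T .$$
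Let $h(\beta)$ be the smallest eigenvalue of $H(\beta)$. The score is $S=-\nabla\ell(\beta^*)$, and the Fisher information per observation is $I_n=\mathbb EH(\beta^*)/n$.

### 2.1. The penalty

The $L_0$-FGL objective is $M=\ell+P_1+P_0$, where
$$P_1(\beta)=\sum_{j=1}^J\mu_j\|\beta_j\|,\qquad P_0(\beta)=\lambda_n^0\sum_{j=1}^J\ \sum_{0\le r<s\le p_j}w_0^{(j,rs)}\,\mathbf 1\{\beta_{j,r}\ne\beta_{j,s}\},$$
and $\mu_j=\lambda_n^1w_1^{(j)}$. Tuning parameters and weights are nonnegative and may be functions of the data. Infinite adaptive weights are allowed, with $\infty\cdot0=0$. For an ordinal factor, nonadjacent pairs have weight zero.

We use two properties of the penalty. First, the triangle and Cauchy–Schwarz inequalities give, whenever $P_1(b)<\infty$,
$$P_1(b+u)-P_1(b)\ge-\Lambda(b)\|u\|,\qquad \Lambda(b):=\Big(\sum_{j\ge1:\ b_j\ne0}\mu_j^2\Big)^{1/2}.\tag{2.1}$$
Second, unequal coefficients remain unequal under small perturbations, so every $b$ satisfies
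$$P_0(\beta)\ge P_0(b)\quad\text{for all }\beta\text{ in a neighborhood of }b.\tag{2.2}$$
Consequently $M$ is lower semicontinuous, and every minimizer of $\ell+P_1$ is a local minimizer of $M$. The latter observation also appears in the existence proof of KK.

Finally, set
$$\alpha_n=\sqrt{p/n},\qquad a_n^1=\max_j\mu_j,\qquad a_n^0=\max_j\max_{0\le r<s\le p_j}\lambda_n^0w_0^{(j,rs)}.$$
For every $b$,
$$\Lambda(b)\le\sqrt J\,a_n^1,\qquad P_0(b)\le a_n^0\,p(p+1)/2.\tag{2.3}$$

## 3. Existence and asymptotic properties of $L_0$-FGL

We begin with existence at a fixed sample size, where $p>n$ is allowed. This is the existence assertion of Theorem 3.1 in KK.

**Proposition 3.1 (Existence).** If all $\mu_j>0$ and $0<\sum_iy_i<n$, then $M$ has a global minimizer.

*Proof.* See Appendix A.2.

The asymptotic results use the regularity conditions of Appendix A.1. They say that the model is correct (Reg1) and that the smallest eigenvalue of $I_n$ is bounded away from zero (Reg2). An estimator that exists with probability tending to one is defined arbitrarily on the remaining event. The next theorem is the main result.

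**Theorem 3.2 (Consistency for fixed or diverging $p$).** Assume (Reg1), (Reg2), $p^2/n\to0$ and $\Lambda(\beta^*)=O_p(\sqrt{np})$.

(a) If $P_0(\beta^*)=O_p(p)$, then $M$ has a global minimizer with probability tending to one, and
$$\sup\{\|\beta-\beta^*\|:\ M(\beta)\le M(\beta^*)\}=O_p(\alpha_n).$$
In particular, every global minimizer $\hat\beta$ satisfies $\|\hat\beta-\beta^*\|=O_p(\alpha_n)$.

(b) With no condition on the fusion penalty, $M$ has with probability tending to one a local minimizer $\hat\beta$, and $\hat\beta$ can be chosen so that $\|\hat\beta-\beta^*\|=O_p(\alpha_n)$.

*Proof.* See Appendix A.3.

**Corollary 3.3 (Theorems 3.3 and 3.4 of KK).** Assume (Reg1), (Reg2) and one of the following:

(i) $p$ is fixed, $a_n^1/\sqrt n\to_P0$, and $a_n^0$ converges in probability to a finite constant;

(ii) $p^4/n\to0$, $\alpha_na_n^1J\to c_1$ and $a_n^0p(p-1)\to c_2$, where $0<c_1,c_2<\infty$.

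Then a global minimizer exists with probability tending to one, and every global minimizer satisfies $\|\hat\beta-\beta^*\|=O_p(\alpha_n)$. In case (i) this is $O_p(n^{-1/2})$.

*Proof.* By (2.3), case (i) gives $\Lambda(\beta^*)=o_p(\sqrt n)$ and case (ii) gives $\Lambda(\beta^*)=O_p(\sqrt{n/p})$. In both cases $P_0(\beta^*)=O_p(1)$. Apply Theorem 3.2(a). $\square$

**Remark 3.4 (On the assumptions of KK).**

1. The proofs in KK produce a local minimizer. Their definition of $a_n^0$ omits the pairs with $r=0$, although their proofs use it for these pairs too. Theorem 3.2(b) gives their conclusion under either definition.

2. For fixed $p$, their assumption that the Fisher information is positive definite is (Reg2). For diverging $p$ they ask only for positive definiteness at each $n$. Their proof uses a uniform lower bound when it lets the quadratic term dominate, and this bound is part of condition (F) of Fan and Peng (2004), from whom they take their conditions.

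3. Without some uniformity the statement is false. Take one factor whose levels $0,1,2$ have probabilities $(1-n^{-2})/2$, $(1-n^{-2})/2$ and $n^{-2}$. Let $\beta^*=(0,0,1)$, $\lambda_n^1=\sqrt n$ and $\lambda_n^0=1$, with unit weights. Then $I_n$ is positive definite for $n\ge2$, and (ii) holds. With probability tending to one, level $2$ is unobserved and $\ell$ does not depend on $\beta_{1,2}$. A local minimizer must then have $\beta_{1,2}\in\{0,\beta_{1,1}\}$, since otherwise moving $\beta_{1,2}$ slightly toward zero lowers $P_1$ and leaves $P_0$ unchanged. All such points are at distance at least $1/\sqrt2$ from $\beta^*$.

The eigenvalue bound does exclude some natural designs. Take $J$ independent fair binary factors, and suppose that $|x_i^T\beta^*|$ is uniformly bounded. Then $I_n$ lies between two constant multiples of $G=\mathbb Ex_ix_i^T$. The vector $(-J/2,1,\dots,1)$ shows that $\lambda_{\min}(G)\le1/(J+4)$, while block inversion gives $\operatorname{tr}G^{-1}=5J+1$. The following supplement shows that, under the growth and tuning conditions of KK, a bound on the trace is enough.

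**Theorem 3.5 (Consistency under a trace condition).** In case (ii) of Corollary 3.3, (Reg2) may be replaced by the weaker condition (Reg2′) that $\operatorname{tr}(I_n^{-1})=O(p)$.

*Proof.* See Appendix A.4.

We turn to the adaptive estimator, with weights as in Zou (2006). Let $A^*=\{j\ge1:\beta_j^*\ne0\}$. Let $A$ be the set of coordinates belonging to the intercept or to a factor in $A^*$.

**Theorem 3.6 (Asymptotic normality for fixed $p$).** Assume (Reg1). Let $p$ and $\beta^*$ be fixed, and let $I_n\to I$ with $I$ positive definite. Take $w_1^{(j)}=\|\tilde\beta_j\|^{-\gamma}$, where $\gamma>0$ and $\tilde\beta$ is the maximum likelihood estimator. Suppose that
$$\lambda_n^1n^{-1/2}\to0,\qquad\lambda_n^1n^{(\gamma-1)/2}\to\infty,\qquad a_n^0\to_P0.$$
Then a global minimizer exists with probability tending to one, and every global minimizer satisfies
$$\sqrt n(\hat\beta_A-\beta_A^*)\to_dN\big(0,(I_{AA})^{-1}\big),\qquad\sqrt n\,\hat\beta_{A^c}\to_P0 .$$

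*Proof.* See Appendix A.5.

This is Theorem 3.7 of KK, with the active and inactive coordinates displayed separately. In Theorems 3.5 and 3.6 the condition on $a_n^0$ can be dropped if some local minimizer suffices: apply the theorem with $\lambda_n^0=0$ and use (2.2).

Theorems 3.8 and 3.9 of KK, in which the nonzero blocks of $\beta^*$ are treated as fixed, follow by the argument they adapt from Bunea (2008).

**Corollary 3.7 (Retention of influential factors).** Let $\hat\beta$ be any of the estimators above. If $\min_{j\in A^*}\|\beta_j^*\|/\alpha_n\to\infty$, then with probability tending to one $\hat\beta_j\ne0$ for all $j\in A^*$.

*Proof.* If $\hat\beta_j=0$, then $\|\hat\beta-\beta^*\|\ge\|\beta_j^*\|$. The left side is $O_p(\alpha_n)$. $\square$

## 4. Conclusion

The discontinuity of the fusion penalty is no obstacle to estimation consistency. Nonnegativity of this penalty lets a global lower bound for the logistic loss carry over to the objective, and lower semicontinuity supplies a minimizer. Centered at the true parameter, the bound gives consistency in fixed and diverging dimension. Centered at a one-step estimator, it gives asymptotic normality and the extension to the trace condition. Recovery of the true partition of the levels is a different question and is not addressed here.

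## Appendix A. Proofs

### A.1. Regularity conditions

**(Reg1)** For each $n$, the pairs $(x_i,y_i)$ are independent and $\mathbb P(y_i=1\mid x_i)=\varphi'(x_i^T\beta^*)$.

**(Reg2)** There is $\kappa>0$ with $\lambda_{\min}(I_n)\ge\kappa$ for all large $n$.

**(Reg2′)** $I_n$ is invertible for all large $n$, and $\operatorname{tr}(I_n^{-1})=O(p)$.

Condition (Reg1) covers both fixed designs and i.i.d. sampling. No condition on third derivatives is imposed. For each $n$ the data take finitely many values, so no question of measurability arises.

### A.2. Proof of Proposition 3.1

The set $\{M\le M(0)\}$ is nonempty and closed. Since $\ell,P_0\ge0$ and $\mu_j>0$, the blocks $\beta_1,\dots,\beta_J$ are bounded on it. Every summand of $\ell$ is nonnegative. The $i$-th is at least $x_i^T\beta$ if $y_i=0$ and at least $-x_i^T\beta$ if $y_i=1$. Both responses occur, so $\beta_0$ is bounded too. The set is therefore compact, and the lower semicontinuous function $M$ attains its minimum on it. $\square$

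### A.3. Proof of Theorem 3.2

**Lemma A.1.** Let $M(b)<\infty$, and let $g\ge0$ satisfy
$$\nabla\ell(b)^Tu+P_1(b+u)-P_1(b)\ge-g\|u\|\quad\text{for all }u.$$
By (2.1), $g=\|\nabla\ell(b)\|+\Lambda(b)$ is always admissible. Suppose that $0<\rho\le1/R$ and
$$\frac{h(b)\rho}{3}>g+\frac{P_0(b)}{\rho}.\tag{$*$}$$
Then $M(\beta)\le M(b)$ implies $\|\beta-b\|<\rho$, and $M$ has a global minimizer.

*Proof.* Since $|(\log\varphi'')'|=|1-2\varphi'|\le1$, all real $\eta,t$ satisfy
$$e^{-|t|}\varphi''(\eta)\le\varphi''(\eta+t)\le e^{|t|}\varphi''(\eta).\tag{A.1}$$
Taylor's formula and $e^{-v}\ge1-v$ then give
$$\begin{aligned}\varphi(\eta+t)-\varphi(\eta)-\varphi'(\eta)t&=t^2\int_0^1(1-v)\varphi''(\eta+vt)\,dv\\&\ge t^2\varphi''(\eta)\int_0^1(1-v)^{1+|t|}\,dv=\frac{\varphi''(\eta)t^2}{2+|t|}.\end{aligned}\tag{A.2}$$
For $u\ne0$, take $\eta=x_i^Tb$ and $t=x_i^Tu$, and sum over $i$. Using $|x_i^Tu|\le R\|u\|$ and $P_0(b+u)\ge0$, we obtain
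$$\frac{M(b+u)-M(b)}{\|u\|}\ \ge\ \frac{h(b)\|u\|}{2+R\|u\|}-g-\frac{P_0(b)}{\|u\|}.$$
The right side is nondecreasing in $\|u\|$, and by $(*)$ it is positive at $\|u\|=\rho$. This proves the first claim. The nonempty closed set $\{M\le M(b)\}$ is thus compact, and lower semicontinuity gives the second. $\square$

*Proof of Theorem 3.2.* Both $S=\sum_i\{y_i-\varphi'(x_i^T\beta^*)\}x_i$ and $H(\beta^*)$ are sums of $n$ independent terms, with means $0$ and $nI_n$. The terms have Euclidean norm at most $R$ and Frobenius norm at most $R^2$, respectively. Adding variances,
$$\mathbb E\|S\|^2\le nR^2,\qquad\mathbb E\|H(\beta^*)-nI_n\|_F^2\le nR^4.\tag{A.3}$$
Markov's inequality yields $\|S\|=O_p(\sqrt{np})$ and
$$h(\beta^*)\ge n\kappa-\|H(\beta^*)-nI_n\|_F=n\kappa-O_p(p\sqrt n)=n\{\kappa-o_p(1)\}.$$

(a) Fix $\varepsilon>0$. There is a constant $K$ such that, for all large $n$, with probability at least $1-\varepsilon$,
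$$h(\beta^*)\ge n\kappa/2,\qquad g:=\|S\|+\Lambda(\beta^*)\le K\sqrt{np},\qquad P_0(\beta^*)\le Kp.$$
Choose $C>\max(1,12K/\kappa)$ and put $\rho=C\alpha_n$. Then $R\rho\to0$ because $p^2/n\to0$. On the event above,
$$\frac{h(\beta^*)\rho}{3}\ge\frac{C\kappa}{6}\sqrt{np}>2K\sqrt{np}\ge g+\frac{P_0(\beta^*)}{\rho}.$$
By Lemma A.1 with $b=\beta^*$, a global minimizer exists, and every $\beta$ with $M(\beta)\le M(\beta^*)$ lies within $C\alpha_n$ of $\beta^*$. Since $\varepsilon$ was arbitrary, (a) follows.

(b) Apply (a) with $\lambda_n^0=0$. By (2.2), the resulting minimizer of $\ell+P_1$ is a local minimizer of $M$. $\square$

### A.4. Proof of Theorem 3.5

Write $H=H(\beta^*)$, and center the lemma at $b=\beta^*+\delta$, where $\delta=(nI_n)^{-1}S$. Since $\mathbb ESS^T=nI_n$,
$$\mathbb E\|\delta\|^2=\operatorname{tr}(I_n^{-1})/n=O(\alpha_n^2),\qquad\mathbb E\,\delta^T(nI_n)\delta=p+1.$$
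Moreover, $\lambda_{\min}(nI_n)\ge n/\operatorname{tr}(I_n^{-1})\ge c\,\alpha_n^{-2}$ for some $c>0$. By (A.3) and $p^4/n\to0$,
$$\|H-nI_n\|_F=O_p(p\sqrt n)=o_p(\alpha_n^{-2}).$$
So with probability tending to one, $nI_n/2\preceq H\preceq2nI_n$ and $R\|\delta\|\le1$. We work on this event.

By (A.1), $h(b)\ge c\,\alpha_n^{-2}/(2e)$. Also, (A.1) and $|\varphi'''|\le\varphi''$ give
$$|\varphi'(\eta+t)-\varphi'(\eta)-\varphi''(\eta)t|\le2\varphi''(\eta)t^2\qquad(|t|\le1).$$
Take $\eta=x_i^T\beta^*$ and $t=x_i^T\delta$, and use $-S+H\delta=(H-nI_n)\delta$. This yields
$$\|\nabla\ell(b)\|\le\|H-nI_n\|_F\|\delta\|+2R\,\delta^TH\delta=O_p(p^{3/2})=o_p(\alpha_n^{-1}).$$
By (2.3) and the tuning conditions, $\Lambda(b)=O_p(\alpha_n^{-1})$ and $P_0(b)=O_p(1)$.

Let $\rho=C\alpha_n$ with $C\ge1$, so that $R\rho\to0$. The left side of $(*)$ is at least $cC\alpha_n^{-1}/(6e)$. The right side is $O_p(\alpha_n^{-1})$, uniformly in $C\ge1$. For $C$ large, $(*)$ therefore holds for all large $n$ with probability as close to one as desired. Hence a global minimizer exists with probability tending to one, and every global minimizer satisfies
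$$\|\hat\beta-\beta^*\|\le\|\hat\beta-b\|+\|\delta\|=O_p(\alpha_n).\qquad\square$$

### A.5. Proof of Theorem 3.6

Theorem 3.2 with zero penalty gives $\tilde\beta-\beta^*=O_p(n^{-1/2})$. Therefore $\Lambda(\beta^*)=o_p(\sqrt n)$, while for $j\notin A^*$
$$\mu_j/\sqrt n=\lambda_n^1n^{(\gamma-1)/2}\|\sqrt n\,\tilde\beta_j\|^{-\gamma}\to_P\infty.\tag{A.4}$$
Let $b=\beta^*+\delta$, where $\delta_A=(nI_{AA})^{-1}S_A$ and $\delta_{A^c}=0$. The summands of $S$ are bounded, so the Lindeberg central limit theorem gives $\sqrt n\,\delta_A\to_dN(0,(I_{AA})^{-1})$. It remains to show that $\sqrt n(\hat\beta-b)\to_P0$.

By (A.1) and (A.3), $H(\beta)/n\to_PI$ uniformly on the segment from $\beta^*$ to $b$. Hence
$$h(b)/n\to_P\lambda_{\min}(I),\qquad\nabla\ell(b)=-S+nI\delta+o_p(\sqrt n).$$
This gradient is $o_p(\sqrt n)$ on $A$ and $O_p(\sqrt n)$ on $A^c$. By (A.4), with probability tending to one, every factor $j\notin A^*$ satisfies
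$$\nabla_j\ell(b)^Tu_j+\mu_j\|u_j\|\ge0\quad\text{for all }u_j.$$
These blocks of $b$ vanish, so Lemma A.1 admits $g=\|\nabla_A\ell(b)\|+\Lambda(\beta^*)=o_p(\sqrt n)$. Also $P_0(b)=o_p(1)$ by (2.3).

Fix $\varepsilon>0$ and take $\rho=\varepsilon/\sqrt n$. The left side of $(*)$ is $\sqrt n\{\varepsilon\lambda_{\min}(I)/3+o_p(1)\}$, and the right side is $o_p(\sqrt n)$. Thus, with probability tending to one, a global minimizer exists and all global minimizers lie within $\varepsilon/\sqrt n$ of $b$. Slutsky's lemma completes the proof. $\square$
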